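# Sharp Łojasiewicz thresholds for convergence of the iterates of a safeguarded hybrid conjugate gradient algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hamel, Benrabia, Ghiat and Guebbai combined the DY and DL conjugate gradient parameters by means of the Newton direction, and stated that $\liminf\|g_k\|=0$. A known example shows that their method needs a safeguard. We project their parameter onto $[0,\beta_k^{DY}]$, add no angle test or periodic restart, and consider functions with a bounded level set and a Lipschitz gradient. If the Łojasiewicz inequality holds with an exponent $q<2/3$, then under every Wolfe line search the iterates have finite length and converge to one stationary point, R-linearly when $q=1/2$. With a Lipschitz Hessian and strong Wolfe steps, $q<3/4$ suffices. Neither bound can be raised in general. Convergence can fail at $q=2/3$ in dimension at least 7. With a Lipschitz Hessian it can fail at $q=3/4$, in dimension at least 8 and for Armijo constants up to $1/20$.

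**Keywords** Unconstrained optimization · Conjugate gradient method · Hybrid method · Global convergence · Łojasiewicz inequality

**Mathematics Subject Classification** 90C26 · 90C30 · 65K05

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ has a continuous gradient $g$. Write $f_k=f(x_k)$ and $g_k=g(x_k)$. A conjugate gradient method for (1) sets

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k.\tag{2}$$

Fix $0<\delta<\sigma<1$. The step $\alpha_k>0$ is a Wolfe step if

$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k,\tag{3}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{4}$$

and a strong Wolfe step if, in addition,

$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k.\tag{5}$$

With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, the classical parameters that we need are

$$\beta_k^{HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k},\qquad \beta_k^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta_k^{PRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2}\qquad\text{(see [1])},$$

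$$\beta_k^{DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k}\quad\text{(Dai and Yuan [2])},\qquad \beta_k^{DL}(t)=\frac{g_{k+1}^T(y_k-ts_k)}{d_k^Ty_k}\quad\text{(Dai and Liao [3])}.$$

Hybrid methods combine these formulas. Gilbert and Nocedal [1] analysed truncations of PRP. Dai and Yuan [4] proved $\liminf\|g_k\|=0$ under Wolfe steps for a range of parameters containing $[0,\beta_k^{DY}]$. Andrei [5] used the Newton direction to select a convex combination of HS and DY. Hamel, Benrabia, Ghiat and Guebbai [6] did the same for DL and DY. Their main theorem [6, Theorem 3] states that the resulting HBGG method satisfies $\liminf\|g_k\|=0$ under strong Wolfe steps with $\sigma<1/2$, if the level set is bounded and the gradient is Lipschitz. An example of Dai [7], which develops one of Powell [8], shows that this cannot hold without a modification (Remark 1).

A statement about the lower limit allows nonstationary cluster points. Stronger conclusions are known for methods with further controls:

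- Grippo and Lucidi [9] obtained $g_k\to0$ for PRP with a special line search.
- Li, Ni and Zhang [10] obtained $g_k\to0$ by bounding the angle between $d_k$ and $-g_k$. Their bound can alter the method even on quadratics.
- Neumaier, Kimiaei and Azmi [11] used restarts and a non-Wolfe line search to obtain $O(\epsilon^{-2})$ complexity and linear convergence to strong local minimizers. See [12] for a recent restarted method.

Convergence of the iterates themselves is usually derived from the Łojasiewicz inequality. We say that $f$ *has exponent* $q\in[1/2,1)$ at $\bar x$ if, for some $C>0$,

$$|f(x)-f(\bar x)|^q\le C\|g(x)\|\qquad\text{for all $x$ near $\bar x$}.\tag{6}$$

This is automatic at nonstationary points, and it persists when $q$ is increased. A real analytic function has some exponent at each point [13]. Nondegenerate stationary points and Polyak–Łojasiewicz functions give $q=1/2$, and a cubic degeneracy such as $x^3$ gives $q=2/3$. Absil, Mahony and Andrews [14] derived convergence of bounded iterates from (6), Wolfe steps and an angle condition. Attouch and Bolte [15] related $q$ to convergence rates of the proximal method.

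Unrestarted hybrid methods need not satisfy an angle condition, so the theorem of [14] does not apply to them. We prove that a safeguarded HBGG method nevertheless has convergent iterates under the assumptions of [6] on $f$, provided that $q<2/3$. With a Lipschitz Hessian and strong Wolfe steps, $q<3/4$ is enough. These results hold for all $0<\delta<\sigma<1$ and need neither convexity nor isolated stationary points. We also show that neither threshold can be raised in this generality. To our knowledge, the thresholds are new even for the HS–DY hybrid of [4], which our analysis covers.

Section 2 defines the method and proves descent. Section 3 contains the convergence theorem, Sect. 4 the examples that establish sharpness, and Sect. 5 the conclusion.

## 2 The safeguarded hybrid conjugate gradient method

Fix $t>1$. The parameter of [6] is $\beta_k^{HBGG}=(1-\theta_k)\beta_k^{DL}(t)+\theta_k\beta_k^{DY}$, where $\theta_k$ is the projection onto $[0,1]$ of

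$$\hat\theta_k=\frac{(t-1)s_k^Tg_{k+1}}{g_{k+1}^T(g_k+ts_k)},$$

and $\theta_k=0$ if the denominator vanishes. This denominator equals $(\beta_k^{DY}-\beta_k^{DL}(t))\,d_k^Ty_k$, and the projection multiplies $\hat\theta_k$ by a number in $[0,1]$. Hence

$$\beta_k^{HBGG}=\beta_k^{DL}(t_k)\qquad\text{for some }t_k\in[1,t].\tag{7}$$

**Remark 1** For $\delta\le69/7480$, Dai [7] constructed a $C^\infty$ function on $\mathbb R^2$ on which the HS method has bounded iterates and $\inf\|g_k\|>0$, with steps satisfying (3) and $g_{k+1}^Td_k=0$. By (7), this is also a run of HBGG with strong Wolfe steps. Changing the function outside a large ball makes its level sets bounded without affecting the run. Thus [6, Theorem 3] fails as stated. Its proof infers a uniform lower bound on the $\alpha_k$ from their positivity, and uses a descent estimate established only for $0<\theta_k<1$.

We therefore truncate the parameter in the manner of [4]:

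$$\beta_k=\max\{0,\min\{\beta_k^{HBGG},\beta_k^{DY}\}\}.\tag{8}$$

The truncation needs no extra evaluation. It is inactive on strictly convex quadratics with exact line search, so finite termination is preserved.

**Algorithm 1** (safeguarded HBGG)

1. Choose $x_0$, $t>1$ and $0<\delta<\sigma<1$. Put $d_0=-g_0$ and $k=0$.
2. If $g_k=0$, stop.
3. Find a Wolfe step $\alpha_k$ and put $x_{k+1}=x_k+\alpha_kd_k$.
4. Compute $\beta_k$ from (8) and $d_{k+1}$ from (2).
5. Increase $k$ by one and return to step 2.

Our proofs use only the inequalities

$$0\le\beta_k\le\beta_k^{DY},\qquad \beta_k\le\max\{0,\beta_k^{DL}(t_k)\}\quad\text{for some }t_k\in[0,t].\tag{9}$$

They hold for (8) and for the hybrid $\max\{0,\min\{\beta_k^{HS},\beta_k^{DY}\}\}$ of [4]. In Sects. 2 and 3 we consider any run of (2)–(4) satisfying (9). We assume $g_k\ne0$ for all $k$, since otherwise a stationary point has been found. Put

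$$p_k=\frac{d_k}{-g_k^Td_k},\quad P_k=\|p_k\|,\quad G_k=\|g_k\|,\quad a_k=-g_k^Ts_k,\quad r_k=-g_{k+1}^Tp_k.$$

Then $s_k=a_kp_k$ and $P_0=1/G_0$. The next theorem is the computation of Dai and Yuan [2, 4] in this notation.

**Theorem 1** *Every $d_k$ is a descent direction. There are numbers $\mu_k\in[0,1]$ with $(1-\sigma)\mu_k\le\beta_k/\beta_k^{DY}$ such that*

$$p_{k+1}=\mu_kp_k-(1-\mu_kr_k)\frac{g_{k+1}}{G_{k+1}^2},\tag{10}$$

$$P_{k+1}^2\le\mu_k^2P_k^2+G_{k+1}^{-2}.\tag{11}$$

*Under strong Wolfe steps, $g_k^Td_k\le-G_k^2/(1+\sigma)$ for all $k$.*

*Proof* The assertions about $d_0$ are clear. Suppose that $g_k^Td_k<0$. By (4), $r_k\le\sigma$, so $d_k^Ty_k=(1-r_k)|g_k^Td_k|>0$. Put

$$\tau_k=\beta_k/\beta_k^{DY}\in[0,1],\qquad D_k=1-(1-\tau_k)r_k.$$

Then $D_k\ge1-\sigma$ and $D_k-\tau_k=(1-\tau_k)(1-r_k)\ge0$. From (2),

$$d_{k+1}=-g_{k+1}+\frac{\tau_kG_{k+1}^2}{1-r_k}p_k,\qquad -g_{k+1}^Td_{k+1}=\frac{D_k}{1-r_k}G_{k+1}^2>0.$$

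Set $\mu_k=\tau_k/D_k$. Since $(1-r_k)/D_k=1-\mu_kr_k$, division gives (10). Squaring (10) gives

$$P_{k+1}^2=\mu_k^2P_k^2+(1-\mu_k^2r_k^2)G_{k+1}^{-2},$$

which implies (11). Under (5) we have $0<1-\mu_kr_k\le1+\sigma$, and the last assertion follows. □

## 3 Convergence analysis

The first assumption is that of [6]. The second is needed only for the threshold $3/4$.

**Assumption 1** The set $\Omega=\{x:f(x)\le f_0\}$ is bounded, and $g$ is Lipschitz with constant $L$ on an open neighborhood $\mathcal N$ of $\Omega$.

**Assumption 2** The set $\mathcal N$ is convex, and $\nabla^2f$ exists and is Lipschitz with constant $L_2$ on $\mathcal N$.

Put $M=(L+t)/(1-\sigma)$. Inequality (13) below is a form of Property (∗) of Gilbert and Nocedal [1].

**Lemma 1** *Under Assumption 1,*

$$\delta a_k\le f_k-f_{k+1},\qquad Ma_kP_k^2\ge1,\tag{12}$$

$$\mu_k\le Ma_kP_k/G_{k+1},\tag{13}$$

$$(1-\sigma)\mu_k\le\|y_k\|/G_{k+1}+ta_k/G_{k+1}^2.\tag{14}$$

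*Proof* The first inequality is (3). The second follows from $1-\sigma\le1-r_k=y_k^Tp_k\le La_kP_k^2$. By (9) and Theorem 1,

$$(1-\sigma)\mu_k\le G_{k+1}^{-2}\max\{0,\,g_{k+1}^T(y_k-t_ks_k)\}.$$

The bound $\|y_k-t_ks_k\|\le(L+t)a_kP_k$ gives (13). The bound $-g_{k+1}^Ts_k=r_ka_k\le a_k$ gives (14). □

The next two lemmas concern indices $i\le k$ and a number $W>0$ such that

$$G_j\ge1/W\quad(i\le j\le k).\tag{15}$$

In both we write $A=\sum_{j=i}^{k-1}a_j$ and $B=\max_{i\le j\le k}P_j$.

**Lemma 2** *Under Assumption 1 and (15),*

$$B\le P_i+2W+MAW^3,\tag{16}$$

$$k-i\le P_i/W+8MAW(B+4W).\tag{17}$$

*Proof* Let $i\le j<k$. If $\mu_j\le1/2$, then (11) gives $P_{j+1}\le P_j/2+W\le\max\{P_j,2W\}$. If $\mu_j>1/2$, then $1/(2P_j)\le Ma_jW$ by (13), so

$$P_{j+1}\le P_j+\frac{W^2}{2P_j}\le P_j+Ma_jW^3.$$

In both cases $\max\{P_j,2W\}$ increases by at most $Ma_jW^3$. This proves (16).

Call step $j$ *contracting* if $P_j>4W$ and $\mu_j\le1/4$. For any other step, (12) or (13) gives

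$$a_j\ge\frac1{16MW^2}\qquad\text{or}\qquad a_j\ge\frac1{4MBW}.$$

Hence there are at most $4MAW(B+4W)$ other steps.

Consider $\Phi_j=\log_2\max\{1,P_j/W\}\ge0$. A contracting step has $P_{j+1}\le P_j/2$ and lowers $\Phi_j$ by at least one. Any step has $P_{j+1}\le P_j+W$ and raises $\Phi_j$ by at most one. So the number of contracting steps exceeds the number of other steps by at most $\Phi_i\le P_i/W$. This proves (17). □

A Lipschitz Hessian gives a second estimate. Over a short stretch of iterations, the gradients move almost monotonically along a line, and this limits the growth of $P_j$.

**Lemma 3** *Suppose that Assumptions 1 and 2, (5) and (15) hold. There is a constant $C$, depending only on $\sigma,t,L,L_2$, such that*

$$B\le P_i+C\big(W+A^{1/2}W^2+AW^{5/2}\big).\tag{18}$$

*Proof* Put $c=(1-\sigma)/16$ and $K=16/c$. Choose $\varepsilon>0$ with

$$L(4+2K)\varepsilon+\tfrac12L_2\varepsilon^2\le c,\qquad t\varepsilon\le4c.$$

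Give step $j$ the weight $a_jW^2+\|s_j\|W^{1/2}$, and call it *active* if $\mu_j>1/2$. An index interval $[u,v]\subset[i,k]$ is *short* if its steps $u,\dots,v-1$ have total weight at most $\varepsilon$. We claim that every short interval satisfies

$$\sum_{u\le j<v,\ j\text{ active}}G_{j+1}^{-1}\le KW.\tag{19}$$

We use induction on $v$. The case $v=u$ is trivial. Assume (19) for $[u,v-1]$, and write

$$p_j=\mu_u\cdots\mu_{j-1}\,p_u+e_j,\qquad e_u=0.$$

By (10) and (5), $\|e_{j+1}\|\le\mu_j\|e_j\|+2/G_{j+1}$. Thus $\max\{\|e_j\|,4W\}$ does not increase at an inactive step, and increases by at most $2/G_{j+1}$ at an active step. It follows that $\|e_j\|\le(4+2K)W$ for $u\le j<v$.

Summing the relations $s_j=a_jp_j$, we obtain nondecreasing numbers $T_j$ with

$$\|x_j-x_u-T_jp_u\|\le(4+2K)\varepsilon/W\qquad(u\le j\le v).$$

We also have $\|x_j-x_u\|\le\varepsilon W^{-1/2}$. Put $H=\nabla^2f(x_u)$ and $h_j=g_u+T_jHp_u$. Since $\|H\|\le L$, Taylor's formula and the choice of $\varepsilon$ give

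$$\|g_j-h_j\|\le c/W\qquad(u\le j\le v).$$

At an active step, (14) yields $8c\le\|y_j\|/G_{j+1}+t\varepsilon$. Hence $\|y_j\|\ge4cG_{j+1}$, and

$$\|h_{j+1}-h_j\|\ge2cG_{j+1}.$$

If $Hp_u=0$, there is no active step and (19) holds. Otherwise put $\lambda_j=h_j^THp_u/\|Hp_u\|$. Then $\lambda_{j+1}-\lambda_j=\|h_{j+1}-h_j\|$ and $|\lambda_j|\le2G_j$. Consequently the intervals

$$J_j=[\lambda_{j+1}-2cG_{j+1},\ \lambda_{j+1}],\qquad j\text{ active},$$

have disjoint interiors, and $|\lambda|+1/W\le4G_{j+1}$ on $J_j$. Therefore

$$\sum_{j\text{ active}}\frac{c}{8G_{j+1}}\le\int_{\mathbb R}\frac{d\lambda}{(|\lambda|+1/W)^2}=2W.$$

This proves (19).

Now consider $\max\{P_j,2W\}^2$. It does not increase at an inactive step, and it increases by at most $G_{j+1}^{-2}\le W/G_{j+1}$ at any step. By (19), it increases by at most $KW^2$ over a short interval.

Divide the steps $i,\dots,k-1$ into consecutive groups, closing a group as soon as its weight exceeds $\varepsilon$. Each group is a short interval followed by at most one step. There are at most $1+(AW^2+ABW^{1/2})/\varepsilon$ groups, so

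$$B^2\le\max\{P_i,2W\}^2+(K+1)W^2\Big(1+\frac{AW^2+ABW^{1/2}}{\varepsilon}\Big).$$

For $X,Y\ge0$, the inequality $B^2\le X^2+YB$ implies $B\le X+Y$. This gives (18). □

We can now prove the main result. Put $f_*=\lim f_k$ and $\Delta_k=f_k-f_*>0$.

**Theorem 2** *Suppose that Assumption 1 holds and $0<\delta<\sigma<1$. Let $\{x_k\}$ be an infinite run of Algorithm 1, or of any method satisfying (2)–(4) and (9).*

*(i) We have $\min_{j\le k}\|g_j\|=O(k^{-1/4})$.*

*(ii) Suppose that $f$ has exponent $q\in[1/2,1)$ at every cluster point of $\{x_k\}$. If $q=1/2$, then $\Delta_k\to0$ R-linearly. If $q>1/2$, then $\Delta_k=O(k^{-1/(4q-2)})$.*

*(iii) In the setting of (ii), suppose that one of the following holds, and define $\kappa>0$ accordingly:*

- *(a) $q<2/3$, with $\kappa=2-3q$;*
- *(b) $q<3/4$, Assumption 2 holds and the steps satisfy (5), with $\kappa=\frac32-2q$.*

*Then $x_k$ converges to a stationary point $x^*$, and*

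$$\lim_{k\to\infty}\|g_k\|=0,\qquad\|x_k-x^*\|\le\sum_{j\ge k}\|s_j\|=O(\Delta_k^\kappa).$$

*Proof* (i) Suppose that $G_j\ge\epsilon$ for all $j\le k$. Apply Lemma 2 with $i=0$ and $W=1/\epsilon$. Since $P_0\le W$ and $A\le\Delta_0/\delta$, we get

$$k\le1+56E+8E^2,\qquad E=\frac{M\Delta_0}{\delta\epsilon^2}.$$

This proves (i).

(ii) There is $c>0$ with $G_k\ge c\Delta_k^q$ for all $k$. Otherwise $G_k/\Delta_k^q\to0$ along a subsequence converging to some $\bar x$. Since $f(\bar x)=f_*$, this would contradict (6).

For $m\ge0$, let

$$I_m=\{k:2^{-m-1}\Delta_0<\Delta_k\le2^{-m}\Delta_0\}.$$

A nonempty $I_m$ is a finite index interval. It satisfies (15) with

$$W=c^{-1}(2^{m+1}/\Delta_0)^q,\qquad\text{and}\qquad A\le2^{-m}\Delta_0/\delta.$$

Let $B_m$ be the maximum of $P_k$ over $I_0\cup\dots\cup I_m$. If $m\ge1$ and $i$ is the first index of $I_m$, then $P_i\le B_{m-1}+W$ by (11). Hence (16) gives

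$$B_m\le B_{m-1}+O\big(2^{qm}+2^{(3q-1)m}\big).$$

Since $3q-1\ge q>0$, summation yields

$$B_m=O(2^{(3q-1)m}).\tag{20}$$

By (17) and (20), $I_m$ has $O(2^{(4q-2)m})$ elements. So an index $k\in I_m$ satisfies $k=O(m+1)$ if $q=1/2$, and $k=O(2^{(4q-2)m})$ if $q>1/2$. As $\Delta_k\le2^{-m}\Delta_0$, this proves (ii).

(iii) In case (a), (20) says that $P_k=O(\Delta_k^{\kappa-1})$. In case (b), we use (18) in place of (16) and obtain

$$B_m\le B_{m-1}+O\big(2^{qm}+2^{(2q-1/2)m}+2^{(5q/2-1)m}\big).$$

The largest of the three exponents is $2q-\frac12=1-\kappa$. So again $P_k=O(\Delta_k^{\kappa-1})$.

We finish with the usual telescoping argument [13, 14]. By (12) and the concavity of $s\mapsto s^\kappa$,

$$\|s_k\|=a_kP_k\le C(\Delta_k-\Delta_{k+1})\Delta_k^{\kappa-1}\le\frac C\kappa\big(\Delta_k^\kappa-\Delta_{k+1}^\kappa\big).$$

Summation gives the length bound, so $x_k$ has a limit $x^*$. By (i) and continuity, $g(x^*)=0$ and $g_k\to0$. □

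**Remark 2** Condition (9) allows periodic restarts. Suppose, in the setting of (ii), that $\beta_k=0$ at least once in every $N$ consecutive iterations. Then (11) gives $P_k\le\sqrt N\,c^{-1}\Delta_k^{-q}$, and the conclusion of (iii) holds for every $q<1$ with $\kappa=1-q$. The thresholds thus come from long stretches without a restart.

## 4 Worst-case examples

We now show that the exponents in parts (ii) and (iii) of Theorem 2 cannot in general be improved, in the sense of Theorem 3 below. As in [7, 8] and the recent quasi-Newton examples [16, 17], we prescribe the iterates first and construct the function afterwards. We write $u_+=\max\{u,0\}$, and use $\lesssim$ and $\asymp$ for one-sided and two-sided bounds up to positive constants.

Call a sequence $(p_k)_{k\ge k_0}$ *orthogonal* if the vectors $v_{k_0}=p_{k_0}$ and $v_k=p_k-p_{k-1}$, $k>k_0$, are nonzero and satisfy

$$v_{k+1}^Tp_k=v_{k+1}^Tv_k=0.$$

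Given such a sequence, a starting point $x_{k_0}$ and numbers $a_k>0$, put

$$x_{k+1}=x_k+a_kp_k,\qquad g_k=-v_k/\|v_k\|^2,\qquad d_k=\|g_k\|^2p_k.\tag{21}$$

Then $d_{k_0}=-g_{k_0}$, $d_{k+1}=-g_{k+1}+\beta_k^{FR}d_k$, and

$$g_{k+1}^Td_k=g_{k+1}^Tg_k=0,\qquad g_k^Td_k=-\|g_k\|^2.$$

So the HS, FR, PRP, DY, DL and HBGG parameters all coincide with (8). If $\nabla f(x_k)=g_k$ and

$$f(x_k)-f(x_{k+1})\ge\delta a_k,\tag{22}$$

then (21) is a strong Wolfe run of all these methods. We call it a *common run*.

The first lemma produces orthogonal sequences by adding three coordinates.

**Lemma 4** *Let $S_k$, $k\ge k_0$, be vectors in a Euclidean space. Put*

$$b_k=(S_{k+1}-S_k)^TS_k,\qquad c_k=(S_{k+1}-S_k)^T(S_k-S_{k-1})\quad(k>k_0).$$

*Suppose that $b_k>0$, $|b_{k+1}/b_k-1|\le1/20$ and $|c_k|\le b_k/20$. Then there are $R_k\in\mathbb R^3$ such that $p_k=(S_k,R_k)$ is orthogonal, $\|R_k\|^2=2b_k$ and $\|R_{k+1}-R_k\|^2=2b_{k+1}$.*

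*Proof* We prescribe

$$\|R_k\|^2=2b_k,\qquad R_{k+1}^TR_k=b_k,\qquad R_{k+1}^TR_{k-1}=b_{k-1}-b_k+c_k.$$

After division by $b_k$, the prescribed Gram matrix of $R_{k-1},R_k,R_{k+1}$ differs entrywise by at most $2/19$ from the tridiagonal matrix with diagonal entries $2$ and adjacent entries $1$. The least eigenvalue of that matrix is $2-\sqrt2>6/19$. So each prescribed Gram matrix is positive definite, and the vectors can be chosen successively in $\mathbb R^3$. They satisfy

$$(R_{k+1}-R_k)^TR_k=-b_k,\qquad(R_{k+1}-R_k)^T(R_k-R_{k-1})=-c_k,$$

which gives orthogonality. The stated norms follow from the prescriptions. □

We shall compute $b_k$ from

$$2b_k=\|S_{k+1}\|^2-\|S_k\|^2-\|S_{k+1}-S_k\|^2.\tag{23}$$

Let $\mathcal F(l,q)$ be the class of coercive $C^l$ functions that have a locally Lipschitz $l$th derivative and exponent $q$ at every point. For $l\in\{1,2\}$, its members satisfy Assumption 1 for every starting point. For $l=2$ they also satisfy Assumption 2. The second lemma prescribes gradients without leaving this class.

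**Lemma 5** *Let $l\in\{1,2\}$, $q\ge l/(l+1)$ and $F\in\mathcal F(l,q)$. Let $\{x_k\}$ be bounded with $F(x_k)\to0$, and let $0<\rho_k\to0$. Given vectors $g_k$, put $e_k=g_k-\nabla F(x_k)$. Suppose that, for some $c,C>0$, the closed balls $\mathcal B_k$ with centers $x_k$ and radii $c\rho_k$ are disjoint, and*

$$\|e_k\|\le C\rho_k^l,\qquad\|\nabla F(x)+\lambda e_k\|\ge c\rho_k^l\quad(x\in\mathcal B_k,\ 0\le\lambda\le1).\tag{24}$$

*Then some $f\in\mathcal F(l,q)$ satisfies $f(x_k)=F(x_k)$ and $\nabla f(x_k)=g_k$ for all $k$.*

*Proof* Choose a smooth $\psi:\mathbb R^n\to[0,1]$, equal to one near the origin and supported in the open unit ball, such that $\|x\|\|\nabla\psi(x)\|\le c/(2C)$. A slowly varying cutoff function of $\log\|x\|$ has these properties. Put

$$\varphi_k(x)=\psi\Big(\frac{x-x_k}{c\rho_k}\Big)e_k^T(x-x_k),\qquad f=F+\sum_k\varphi_k.$$

The $j$th derivative of $\varphi_k$ is $O(\rho_k^{l+1-j})$ for $0\le j\le l+1$, and the supports are disjoint. So the series converges in $C^l$ to a compactly supported function with Lipschitz $l$th derivative. The interpolation conditions hold, and it remains to check (6).

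On $\mathcal B_k$, the vector $\nabla\varphi_k$ is within $c\rho_k^l/2$ of $\lambda e_k$ for some $\lambda\in[0,1]$. By (24), $\|\nabla f\|\ge c\rho_k^l/2$ there, and hence also $\|\nabla F\|\lesssim\|\nabla f\|$, uniformly in $k$.

A stationary point $\bar x$ of $f$ therefore lies in no $\mathcal B_k$, and $f(\bar x)=F(\bar x)$. If $\bar x$ is not a cluster point of $\{x_k\}$, then $f=F$ near $\bar x$. Otherwise $F(\bar x)=0$, and at points of $\mathcal B_k$ near $\bar x$,

$$|f|^q\lesssim|F|^q+\rho_k^{(l+1)q}\lesssim\|\nabla F\|+\rho_k^l\lesssim\|\nabla f\|.$$

Outside the balls, $f=F$ and $\nabla f=\nabla F$. Thus (6) holds at $\bar x$. □

Two observations simplify the use of this lemma. First, a sum of functions of separate variables has exponent $q$ if each summand does. Second, if none of the segments $[\nabla F(x_k),g_k]$ contains zero, it suffices to check (24) for large $k$, because we may decrease $c$ and increase $C$.

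**Theorem 3** *Let $0<\delta<\sigma<1$.*

*(i) For $n\ge7$ and $q\in(1/2,1)$, some $f\in\mathcal F(1,q)$ has a common run with $\Delta_k\asymp k^{-1/(4q-2)}$. If $q<2/3$, this run also satisfies $\|x_k-x^*\|\asymp k^{-(2-3q)/(4q-2)}$.*

*(ii) For $n\ge7$, some $f\in\mathcal F(1,2/3)$ has a common run with $\liminf\|g_k\|=0$ and $\limsup\|g_k\|=1$.*

*(iii) For $n\ge8$ and $\delta\le1/20$, some $f\in\mathcal F(2,3/4)$ has a common run whose set of cluster points is a circle.*

*Proof* It suffices to treat the smallest dimensions, since squares of further variables can be added to $f$. The starting index $k_0$ is always taken sufficiently large.

*Construction for (i) and (ii).* Put

$$\omega=\frac q{4q-2}>\frac12,\qquad m=\frac1{1-q}>2.$$

Then $(m-1)(\omega-\frac12)=\omega$ and $m(\omega-\frac12)=1/(4q-2)$. Write $x=(\xi,\eta,\zeta,z)\in\mathbb R\times\mathbb R^2\times\mathbb R\times\mathbb R^3$.

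We shall choose bounded sequences $h_k\in\mathbb R$ and $\eta_k\in\mathbb R^2$ such that $\eta_{k+1}-\eta_k=\ell_ku_k$, with $\|u_k\|=1$ and

$$\ell_k\gtrsim k^{-\omega},\qquad\sum_{j=k}^{2k}\ell_j\lesssim k^{1-\omega},\qquad\|u_{k+1}-u_k\|=o(k^{-1/2}).\tag{25}$$

Given these sequences, set

$$S_k=(-k^\omega,\ k^{\omega+1/2}u_k,\ h_k),\qquad a_k=\ell_kk^{-\omega-1/2},\qquad\xi_k=\sum_{j\ge k}\ell_jj^{-1/2}\asymp k^{1/2-\omega}.$$

We have $\|S_{k+1}-S_k\|=o(k^\omega)$. Hence $c_k=o(k^{2\omega})$, and $b_k\sim(\omega+\frac12)k^{2\omega}$ by (23). Lemma 4 applies.

Start (21) at $(\xi_{k_0},\eta_{k_0},0,0)$. The first two components of $x_k$ are then $\xi_k$ and $\eta_k$. The component $z_k$ converges, because $a_k\|R_k\|\lesssim\ell_kk^{-1/2}$. Moreover, $\|g_k\|\asymp k^{-\omega}$, and the components of $g_k$ other than its $z$-component are $o(k^{-\omega})$.

The iterates are separated:

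$$\|x_j-x_k\|\gtrsim k^{-\omega}\qquad(j>k).\tag{26}$$

Indeed, if $j\le k+\sqrt k$, then $u_i^Tu_k\ge0$ for $k\le i<j$, so $\|\eta_j-\eta_k\|\ge\ell_k$. If $j>k+\sqrt k$, then $\xi_k-\xi_j\gtrsim k^{-\omega}$ by (25).

Choose $D>2+\sup_k(\|\eta_k\|+\|z_k\|)$. For $\Lambda>0$, the function

$$F_0=\Lambda|\xi|^m+|\zeta|^m+(\|\eta\|-D)_+^m+(\|z\|-D)_+^m$$

belongs to $\mathcal F(1,q)$. During step $k$, the coordinate $\xi$ decreases by $a_kk^\omega$, while $\xi^{m-1}\gtrsim k^{-\omega}$. The term $|\zeta|^m$ changes by $O(a_k)$, since $\zeta_k$ will be bounded. For large $\Lambda$ we therefore have

$$F_0(x_k)-F_0(x_{k+1})\ge a_k.\tag{27}$$

Take $\rho_k=k^{-\omega}$. The vector $\nabla F_0(x_k)$ is nonzero and has zero $z$-component, while the $z$-component of $g_k$ is nonzero. So the segment joining them avoids zero. In both applications below, $\|\nabla F_0(x_k)\|\asymp\rho_k$. The angle between the two vectors tends to $\pi/2$, so the segment is at distance $\gtrsim\rho_k$ from zero. As $\nabla F_0$ is locally Lipschitz, (24) holds for $F_0$ with $l=1$ and small $c$. The balls are disjoint by (26).

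*Proof of (i).* Take $h_k=0$ and $\eta_k=(\cos\phi_k,\sin\phi_k)$, where $\phi_k=\sum_{1\le j<k}j^{-\omega}$. Then (25) holds and $\zeta_k=0$. Lemma 5 with $F=F_0$, together with (27), gives a common run with

$$\Delta_k=\Lambda\xi_k^m\asymp k^{-1/(4q-2)}.$$

If $q<2/3$, then $\omega>1$ and

$$\|\eta_k-\lim\eta_j\|\asymp k^{1-\omega}=k^{-(2-3q)/(4q-2)}.$$

Theorem 2 supplies the matching upper bound for $\|x_k-x^*\|$.

*Proof of (ii).* Now $q=2/3$, $\omega=1$ and $m=3$. Let $\Gamma$ be the boundary of the set of points within distance one of $[-2,2]\times\{1\}$. It contains the segment from $(-2,0)$ to $(2,0)$, and the rest of it lies in $\{\|\eta\|\ge2\}$.

Let $k_0$ be a power of two. For each power of two $N\ge k_0$, put $\eta_N=(-2,0)$ and $\eta_{N+1}=(2,0)$. Let $\eta_{N+1},\dots,\eta_{2N}$ divide the rest of $\Gamma$ into arcs of equal length. The unit tangent of $\Gamma$ is Lipschitz in arc length, so (25) holds.

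Put $h_N=h_{2N-1}=0$ and $h_{N+1}=h_{N+2}=-1$. Give $h_{N+3},\dots,h_{2N-2}$ the common value for which

$$\sum_{k=N+1}^{2N-1}a_kh_k=\frac{a_N}2.\tag{28}$$

Here $a_N=4N^{-3/2}$ and the other $a_k$ are $\asymp N^{-5/2}$, so $\{h_k\}$ is bounded.

We now split each step $N$ in two. With $e$ the unit vector of the $\zeta$-axis, put

$$x_N'=x_N+\tfrac12a_Np_N,\qquad p_N'=p_N-e,\qquad x_{N+1}=x_N'+\tfrac12a_Np_N'.$$

The increment $v_{N+1}$ is replaced by the two increments $-e$ and $v_{N+1}+e$. By the choice of $h_k$, the vector $e$ is orthogonal to $p_N$, $v_N$, $v_{N+1}+e$ and $v_{N+2}$. Hence the enlarged sequence is still orthogonal. Its prescribed gradient at $x_N'$ is $e$.

Among the old points, only the $\zeta$-coordinates change. By (28), they now satisfy $\zeta_N=0$ and $\zeta_k=O(k^{-3/2})$. The estimates above remain valid at these points, and the proof of (27) applies to each half step. The point $x_N'$ has $\eta=0$ and $\zeta=0$. It is at distance at least $2$ from all old points, and its $\xi$-coordinate exceeds those of later inserted points by at least $2N^{-1/2}$.

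Define

$$F=F_0+\zeta w^2,\qquad w=(1-\|\eta\|^2)_+.$$

Then $F=F_0$ at all iterates and near the old points. Also $\nabla F(x_N')=e+O(1/N)$, with $\zeta$-component exactly one. So (24) holds at $x_N'$ with $\rho=1/N$.

The function $F$ is coercive and has a locally Lipschitz gradient. To check that it has exponent $2/3$, it suffices to examine $Z=|\zeta|^3+\zeta w^2$ at its stationary points with $\|\eta\|\le1$.

- If $\|\eta\|<1$, the only stationary point is $\eta=0$, $\zeta=-1/\sqrt3$. The Hessian is positive definite there.
- If $\|\eta\|=1$, stationarity forces $\zeta=0$. Near such a point,
$$\|\nabla Z\|\gtrsim\big|3\zeta|\zeta|+w^2\big|+|\zeta|w\gtrsim\zeta^2+w^2\gtrsim|Z|^{2/3}.$$
The middle inequality holds because its left side is continuous, homogeneous of degree two, and zero only at $\zeta=w=0$.

Lemma 5 now gives a common run. Its gradient has norm one at each $x_N'$ and tends to zero along the other iterates.

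*Proof of (iii).* Write $x=(\xi,\eta,\zeta,z)\in\mathbb C\times\mathbb C\times\mathbb R\times\mathbb R^3=\mathbb R^8$. Put

$$a_k=k^{-3},\qquad E_k=e^{4\mathrm i\sqrt k},\qquad\xi_k=\tfrac14k^{-1/2}E_k,\qquad\zeta_k=\tfrac14(-1)^kk^{-3/2},$$

$$U_k=k^3(\xi_{k+1}-\xi_k),\qquad V_k=k^3(\zeta_{k+1}-\zeta_k).$$

The function $X(s)=\frac14s^{-1/2}e^{4\mathrm i\sqrt s}$ satisfies $X^{(4)}(s)=O(s^{-5/2})$ and

$$X'(k)=E_k\big(\tfrac{\mathrm i}2k^{-1}+O(k^{-3/2})\big),\qquad X''(k)=E_k\big(-k^{-3/2}-\tfrac{3\mathrm i}4k^{-2}+O(k^{-5/2})\big).$$

Taylor's formula gives $U_k-U_{k-1}=k^3X''(k)+3k^2X'(k)+O(k^{1/2})$. Together with a direct expansion of $V_k$, this yields

$$\begin{aligned}U_k&=E_k\big(\tfrac{\mathrm i}2k^2+O(k^{3/2})\big),&U_k-U_{k-1}&=E_k\big(-k^{3/2}+\tfrac{3\mathrm i}4k+O(k^{1/2})\big),\\ V_k&=O(k^{3/2}),&V_k-V_{k-1}&=-(-1)^kk^{3/2}+O(k^{1/2}).\end{aligned}\tag{29}$$

The leading terms of $U_k$ and $U_k-U_{k-1}$ are perpendicular, so $|U_k|^2-|U_{k-1}|^2=O(k^3)$.

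For a constant $K\ge1$ and large $k\ge K^2$, define $Q_k>0$ and $S_k$ by

$$Q_k^2=\tfrac12k^4+Kk^3-|U_k|^2-V_k^2,\qquad S_k=(U_k,\ Q_ke^{\mathrm i\ln k},\ V_k).$$

Until $K$ is fixed, the implied constants are independent of $K$. We have $Q_k=\frac12k^2+O(k^{3/2})$ and $Q_{k+1}^2-Q_k^2=O(k^3)$. So the middle component of $S_{k+1}-S_k$ is $O(k)$.

Since $\operatorname{Re}(E_{k+1}\overline{E_k})=1+O(1/k)$, (29) shows that consecutive increments of $U_k$ have inner product $k^3+O(k^2)$. Those of $V_k$ have product $-k^3+O(k^2)$. Using (23), we find

$$c_k=O(k^2),\qquad\|S_{k+1}-S_k\|^2=2k^3+O(k^2),\qquad b_k=\tfrac32Kk^2+O(k^2).$$

Fix $K$ large, and then $k_0$ large. Lemma 4 applies and gives $R_k=O(k)$.

Start (21) at $(\xi_{k_0},0,\zeta_{k_0},0)$. Then $x_k=(\xi_k,\eta_k,\zeta_k,z_k)$, where $z_k$ converges and

$$\eta_{k+1}-\eta_k=\frac{Q_k}{k^3}e^{\mathrm i\ln k}=\frac{e^{\mathrm i\ln k}}{2k}+O(k^{-3/2}).$$

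Hence $\eta_k-e^{\mathrm i\ln k}/(2\mathrm i)$ converges, and the cluster points of $\{x_k\}$ form a circle of radius $1/2$.

We also have $\|x_j-x_k\|\gtrsim1/k$ for $j>k$. For $j\le2k$, this holds because the arguments of the intervening increments of $\eta$ differ by at most $\ln2<\pi/2$. For $j>2k$, it follows from $|\xi_k|-|\xi_j|\gtrsim k^{-1/2}$.

With $D$ chosen as before, let

$$F=8|\xi|^4+\zeta^2+(|\eta|-D)_+^4+(\|z\|-D)_+^4\ \in\mathcal F(2,3/4).$$

By (29), $v_k=-k^{3/2}(E_k,0,(-1)^k,0)+O(k)$. Therefore

$$g_k=\tfrac12k^{-3/2}(E_k,0,(-1)^k,0)+O(k^{-2})=\nabla F(x_k)+O(k^{-2}).$$

Within distance $1/k$ of $x_k$ we have $\|\nabla F\|\ge32|\xi|^3\gtrsim k^{-3/2}$. So (24) holds for large $k$, with $l=2$ and $\rho_k=1/k$. As before, the $z$-components show that no segment $[\nabla F(x_k),g_k]$ contains zero. Lemma 5 applies.

Finally, $F(x_k)=k^{-2}/32+k^{-3}/16$, so

$$F(x_k)-F(x_{k+1})=\big(\tfrac1{16}+o(1)\big)a_k.$$

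For large $k_0$, this gives (22) whenever $\delta\le1/20$. □

## 5 Conclusion

Projecting the HBGG parameter onto $[0,\beta_k^{DY}]$ repairs the convergence theorem of [6]. Under a Łojasiewicz inequality it also gives convergence of the whole sequence, with explicit rates. For a bounded level set and a Lipschitz gradient, this holds for every Wolfe line search when $q<2/3$. With a Lipschitz Hessian, it holds for every strong Wolfe line search when $q<3/4$.

The examples are common runs of all the formulas considered here. Hence no choice among them, and no convex combination of them, can improve either threshold uniformly in the dimension and the line search constants. The examples use at least seven variables and functions of finite smoothness, and their steps are stationary along each search ray but need not be minimizers. We make no sharpness claim for lower dimensions, for analytic functions, or for the threshold $3/4$ when $\delta>1/20$.
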